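# ASYMPTOTICALLY OPTIMAL CLASS SIZES FOR PRIVATE NEIGHBORHOOD RETRIEVAL WITH A SIMILARITY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private prototype classifier can regularize each class toward the $K$ public features most similar to its mean. We ask how many records a class needs before this neighborhood can be recovered under $\rho$-zCDP, for $\rho\le1$ and fixed confidence. Suppose the bank has $M$ unit features, $K\le M/2$, and the $K$th and $(K+1)$st similarities differ by a known gap $\gamma$ or more. We introduce quadratic-tail retrieval (QTR), which needs $(1+o(1))\sqrt{\log M}/(\gamma\sqrt\rho)$ records as $M\to\infty$, for every bank and every such $K$. For an orthonormal bank and $\gamma\le1/\sqrt{2K}$, no private mechanism improves the leading constant. On that bank, every postprocessing of the Gaussian class sum needs asymptotically $1+\sqrt{\log K/\log M}$ times as many records. More generally, we give the optimal leading term for deciding which of finitely many separated sets contains a mean of norm at most $1/\sqrt2$, whenever the number of competing sets, rather than the closest pair, determines the difficulty. When these sets are single points, the worst-case cost of retrieving after Gaussian noise is asymptotically a factor of two in class size.

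## 1 INTRODUCTION

Public feature banks can compensate for the small classes of a long-tailed private dataset. Public-regularized distance correction (PRDC) releases Gaussian-perturbed class sums, retrieves the public features best aligned with each sum, and shrinks each prototype toward their average (Anonymous, 2027). Its authors identify noisy retrieval as a bottleneck. In one CIFAR-100 setting, retrieving with the unnoised sum raises tail recall from 14.5% to 48.0%. That diagnostic is not private. It leaves open whether privacy itself prevents accurate retrieval, or whether the loss comes from adding noise first.

We separate these two costs for the task of recovering the noiseless neighborhood exactly. *Quadratic-tail retrieval* (QTR) samples a neighborhood directly and is allowed to abstain. It penalizes each neighborhood by how far the class sum must move to select it with the required gap. The penalty grows linearly at short range and quadratically at long range. Abstention stabilizes the normalizing constant, and the quadratic tail lets us bound all Rényi divergences with no loss in the leading constant.

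Our analysis applies to any finite family of separated sets of class means. If $R_m$ is the radius of the smallest ball meeting $m$ of the sets, the critical class size is

$$\frac1{\sqrt\rho}\max_{m\ge2}\frac{\sqrt{\log m}}{R_m}.$$

QTR attains this value, and no mechanism improves it for means of norm at most $1/\sqrt2$. Both statements hold to leading order when the maximum is large compared with $1/R_2$. We then bound the maximum for the top-$K$ neighborhoods of an arbitrary bank. The bound does not depend on $K$.

Finally, we compare QTR with all decoders of the Gaussian release. For a finite list of candidate means in the same regime, doubling the class size asymptotically closes the difference. No smaller factor suffices. We construct banks on which QTR returns the exact class mean, while every decoder has constant prototype error with almost twice as many records.

## 2 PRIVATE RETRIEVAL FROM CLASS STATISTICS

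### 2.1 Learning setting

A class contains $n$ features in the unit ball of $\mathbb R^d$, where $d\ge2$. Its sum is $S$ and its mean is $\mu=S/n$. Neighboring datasets differ by adding or removing a record, and $n$ is private. Each record affects one class, so a mechanism can be run on every class with the same overall guarantee. Throughout, $0<\rho\le1$, and $0<\delta\le1/2$ is a failure probability.

A mechanism is $\rho$-zCDP if its output laws on neighboring datasets satisfy $D_\alpha(P\|P')\le\alpha\rho$ for every Rényi order $\alpha>1$. We use three facts from Bun & Steinke (2016). Gaussian noise of variance $1/(2\rho)$ gives $\rho$-zCDP at $\ell_2$ sensitivity one. Budgets add under adaptive composition. Datasets $k$ steps apart satisfy $D_\alpha\le\alpha\rho k^2$.

A *retrieval problem* is a finite public family of disjoint nonempty compact subsets $\mathcal C_i$ of the unit ball, called *cells*. A mechanism *succeeds at size $n$* if it returns $i$ with probability at least $1-\delta$ on every class of size $n$ with $\mu\in\mathcal C_i$. Privacy is required on all datasets, including those whose mean lies in no cell. Let $N$ be the least $n_0\ge2$ such that one $\rho$-zCDP mechanism succeeds at all sizes $n\ge n_0$.

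For a bank of unit vectors $a_1,\dots,a_M$, the *top-$K$ problem with gap $\gamma$* has as its cells the nonempty sets

$$\mathcal C_J=\Big\{\|\mu\|\le1:\ \min_{j\in J}a_j^\top\mu-\max_{j\notin J}a_j^\top\mu\ge\gamma\Big\},\qquad |J|=K.\tag{1}$$

Recovering $J$ gives the noiseless public mean used in the PRDC diagnostic. The class mean need not be close to any bank feature.

### 2.2 Retrieval after the Gaussian release

Let $N_{\rm G}$ be defined like $N$, but restrict the output to a possibly randomized function of

$$(Y,n),\qquad Y=S+Z,\quad Z\sim\mathcal N\big(0,I_d/(2\rho)\big).\tag{2}$$

This benchmark receives the exact count for free and spends the whole budget on the sum. It can simulate the sum-and-count release of Anonymous (2027) under any budget allocation. Lower bounds on $N_{\rm G}$ therefore apply to PRDC and to every other postprocessing of that release.

## 3 QUADRATIC-TAIL RETRIEVAL

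Call a problem *$(\lambda,H,R)$-spread*, with $H\ge1$, if distinct cells are at distance at least $2R>0$ and

$$\sum_i\exp\big(-\lambda^2\operatorname{dist}(z,\mathcal C_i)^2\big)\le H\qquad\text{for every }z\in\mathbb R^d.\tag{3}$$

For a slack parameter $0<\eta\le1/20$, set

$$h=\sqrt{\frac{\rho}{1+5\eta}},\quad \omega=\frac\delta8,\quad \kappa=\frac{\eta^2\omega}{8H},\quad t=1+\frac2\eta\log\frac3{\eta^2\kappa},\quad n_1=\frac{\lambda+t/R}{h}.\tag{4}$$

QTR first releases $\widetilde n=n+\mathcal N(0,1/(2\eta h^2))$ and puts $\widehat n=\max\{\widetilde n,n_1\}$. It then gives each cell a weight:

$$u_i=h\operatorname{dist}(S,\widehat n\,\mathcal C_i),\qquad w_i=\exp\big(-\eta u_i-(u_i-t)_+^2\big).\tag{5}$$

With $W=\omega+\sum_iw_i$, it returns $i$ with probability $w_i/W$ and abstains with probability $\omega/W$.

**Proposition 1 (Privacy and recovery).** *For a $(\lambda,H,R)$-spread problem, QTR is $\rho$-zCDP and succeeds at every size $n\ge n_1$.*

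The quadratic penalty has unbounded sensitivity, so the usual analysis of the exponential mechanism does not apply. Instead, we bound the contribution of distant cells to each Rényi divergence by the sum in Equation (3), evaluated at a point extrapolated from the two neighboring class sums. Appendix A gives the proof.

## 4 RECOVERY OF NOISELESS NEIGHBORHOODS

### 4.1 The optimal class size

For a problem with at least two cells, let $R_m$ be the least radius of a closed ball meeting $m$ cells, and define

$$\Lambda=\max_{m\ge2}\frac{\sqrt{\log m}}{R_m}.\tag{6}$$

**Theorem 2 (Class-size threshold).** *There is an absolute constant $C$ such that, for every such problem and every $0<\eta\le1/20$,*

$$\sqrt\rho\,N\le(1+4\eta)\Lambda+\frac{C\log(1/(\eta\delta))}{\eta R_2}.\tag{7}$$

*If all cells lie in the ball of radius $1/\sqrt2$ about the origin, then*

$$\sqrt\rho\,N\ge\Lambda-\frac4{R_2}.\tag{8}$$

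*For these problems and fixed $\delta$, it follows that $N=(1+o(1))\Lambda/\sqrt\rho$ as $\Lambda R_2\to\infty$.*

The lower bound allows the mechanism to inspect individual records, use any public information, and know $n$. Its hard datasets consist of unit-length features. Neither bound depends on the dimension or requires convex cells.

### 4.2 Top-$K$ neighborhoods

**Theorem 3 (Top-$K$ retrieval).** *Fix $\delta$, let $1\le K\le M/2$, and let $M\to\infty$. For every bank, the top-$K$ problem with gap $\gamma$ satisfies*

$$N\le(1+o(1))\frac{\sqrt{\log M}}{\gamma\sqrt\rho},\qquad N_{\rm G}\le(1+o(1))\frac{\sqrt{\log M}+\sqrt{\log K}}{\gamma\sqrt\rho}.\tag{9}$$

*For an orthonormal bank and $\gamma\le1/\sqrt{2K}$, both bounds hold with equality. The $o(1)$ terms are uniform in the bank, $d$, $K$, $\gamma\in(0,2]$, and $\rho$.*

PRDC's rule, applied to Equation (2), attains the second bound. It is thus asymptotically optimal among Gaussian decoders in the worst case over banks. The extra $\sqrt{\log K}$ is a cost of the release itself, and it doubles the required class size when $K=M^{1-o(1)}$. This cost persists for a perfectly accurate bank: when $K\ge2$ and $\gamma=1/K$, each hard class mean equals the average of its $K$ neighbors.

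**Computational cost.** QTR need not enumerate the $\binom MK$ neighborhoods. In exact arithmetic, it can be sampled with an expected constant number of $O(Md)$ passes over the bank and projections onto a convex cell (Appendix B.2).

### 4.3 The cost of retrieving after noise

**Proposition 4 (A factor of two suffices).** *If every cell is a single point, then for $0<\eta\le1/20$,*

$$\sqrt\rho\,N_{\rm G}\le2(1+\eta)\Lambda+\frac{2+\sqrt{\log(1/(\eta\delta))}}{R_2}.\tag{10}$$

For point cells in the asymptotic regime of Theorem 2, this gives $N_{\rm G}\le(2+o(1))N$. The hard means in Theorem 3 attain this ratio. The next result shows that the factor remains necessary even if the decoder is allowed a small constant error.

**Theorem 5 (Constant error below a factor of two).** *For every $\zeta\in(0,1)$ there is $c>0$ such that the following holds for fixed $\delta$ and all large $d$. There are a bank in $\mathbb R^{d+1}$, a finite set $\mathcal B$ of means of norm $1/\sqrt2$, and a size $n_0=\Theta_\zeta(\sqrt{d/\rho})$ with three properties.*

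1. *Each $\mu\in\mathcal B$ is the average of its two most similar bank features.*
2. *For $n\ge n_0$ and $\mu\in\mathcal B$, QTR returns $\mu$ with probability at least $1-\delta$.*
3. *For $2\le n\le(2-\zeta)n_0$, every estimator $\widehat\mu(Y,n)$ has $\|\widehat\mu-\mu\|\ge c$ with probability at least $1-e^{-cd}$ for some $\mu\in\mathcal B$.*

The separation also affects predictions. In a two-class version of the example, QTR reproduces all clean nearest-prototype decisions with probability at least $1-\delta$. Every classifier built from the Gaussian release is, for some $\mu$, wrong with high probability on a constant fraction of $d$ fixed queries (Appendix C.2).

## 5 RELATED WORK

**Public features and private estimation.** Anonymous (2027) bounds the error of the noisily retrieved mean by the spread of the noiseless neighbors plus a term of order $\sqrt{\log M}/(n\sqrt\rho)$. That bound needs no gap, but it does not address exact recovery or optimality. Wahdany et al. (2025) select public prototypes with the exponential mechanism. Our lower bound is the packing argument of Bun & Steinke (2016), with datasets arranged to preserve its constant. Błasiok et al. (2019) match packing bounds for query release under zCDP up to constant factors, at constant error, using Gaussian noise and projection. For retrieval, Theorem 2 matches the leading constant, and Theorem 5 shows that Gaussian class sums cannot. Wei et al. (2026) show that Gaussian noise is asymptotically optimal among additive noises of a given mean squared error, in high dimension and under strong approximate privacy. QTR is not additive.

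**Selection with a margin.** QTR is an exponential mechanism (McSherry & Talwar, 2007) with a distance-based score, as in inverse sensitivity mechanisms (Asi & Duchi, 2020). Abstaining on unstable inputs comes from propose-test-release (Dwork & Lei, 2009). Zhu & Wang (2022) use a gap test to avoid dependence on $K$ in top-$K$ selection. Such tests allow privacy to fail with small probability, whereas QTR satisfies zCDP on all inputs. Completing the square inside a Rényi sum also underlies the analysis of the discrete Gaussian (Canonne et al., 2020).

**Gaussian decoding.** The threshold $\sqrt{\log M}+\sqrt{\log K}$ for Gaussian support recovery is known (Butucea et al., 2018), and we include it as the benchmark. Chung et al. (2013) relate Gaussian sums over a lattice to Gaussian decoding within a factor of two. Proposition 4 uses the same union bound. The projection argument in Lemma 8 is that of the relaxation method (Agmon, 1954), and Theorem 5 uses a Gilbert–Varshamov code.

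## 6 CONCLUSION AND LIMITATIONS

QTR attains the packing threshold for private retrieval among many separated alternatives, and Gaussian postprocessing can require twice as many records. The lower-order terms are large and real banks may have very small gaps, so we claim no gain at current benchmark sizes. A classifier that also uses noisy sums must divide its budget between those sums and QTR. The sharp threshold remains open for means near the unit sphere and for approximate retrieval without separation.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been independently verified.

## A PROOFS OF THE GENERAL RESULTS

We prove the guarantees for QTR, the packing bound, and the class-size threshold.

### A.1 Privacy and recovery

*Proof of Proposition 1.* Since $u^2e^{-\eta u/2}\le3/\eta^2$ for $u\ge0$, Equation (4) gives $t\ge2$ and

$$u^2e^{-\eta u}\le\kappa\qquad\text{for all }u\ge t-1.\tag{11}$$

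Fix $\widehat n\ge n_1$. For $y\in\mathbb R^d$, let $s_i(y)$ be the distance from $y$ to the closed $t$-neighborhood of $h\widehat n\,\mathcal C_i$. Then $s_i(hS)=(u_i-t)_+$. All but at most one of the distances $D_i=\operatorname{dist}(y/(h\widehat n),\mathcal C_i)$ are at least $R$. For those cells, $s_i(y)\ge(h\widehat n-t/R)D_i\ge\lambda D_i$. Hence

$$\sum_ie^{-s_i(y)^2}\le H+1\le2H\qquad\text{for every }y.\tag{12}$$

Take neighboring datasets and write $y=hS$ and $y'=hS'$, so that $\|y-y'\|\le h\le1$. Primes denote quantities for the second dataset. Call a cell *far* if $\max\{u_i,u_i'\}>t$, and *near* otherwise.

For a near cell, $|\log(w_i/w_i')|\le\eta h$. For a far cell, put $m_i=\min\{u_i,u_i'\}$. Then $m_i\ge t-1$ and $s_i,s_i'\le m_i-1$, so

$$|\log(w_i/w_i')|+2\eta h\le h(3\eta+s_i+s_i')\le2hm_i.\tag{13}$$

**The normalizing constant.** Equations (11)–(13) give

$$\sum_{\rm far}|w_i-w_i'|\le2h\sum_{\rm far}(u_iw_i+u_i'w_i')\le8h\kappa H\le\eta h\omega.$$

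Thus $W'\le(e^{\eta h}+\eta h)W\le e^{2\eta h}W$, and symmetrically $W\le e^{2\eta h}W'$. Let $L_o=\log(P_o/P_o')$ be the privacy loss of output $o$. We have $|L_o|\le3\eta h$ for abstention and for near cells, and $|L_i|\le2hm_i$ for far cells.

**The Rényi sum.** Fix $\alpha>1$ and put $x=\alpha(\alpha-1)$. The function $\varphi(v)=e^{(\alpha-1)v}-\alpha+(\alpha-1)e^{-v}$ has $\varphi(0)=\varphi'(0)=0$. Between $0$ and $L$, its second derivative is at most $x\max\{e^{(\alpha-1)L},e^{-L}\}$. Taylor's theorem gives

$$\sum_oP_oe^{(\alpha-1)L_o}-1=\sum_oP_o\varphi(L_o)\le\frac x2\sum_oL_o^2\big(P_oe^{(\alpha-1)L_o}+P_o'\big).\tag{14}$$

Put $E=e^{(1+3\eta)xh^2}$. Since $(\alpha-1)h\le1+xh^2$, we have $e^{3\eta(\alpha-1)h}\le2e^{3\eta xh^2}$. Abstention and the near cells therefore contribute at most $27\eta^2h^2E$ to the last sum in Equation (14).

For a far cell, let $c_i$ be a closest point to $y$ in the $t$-neighborhood of $h\widehat n\,\mathcal C_i$. Set $y_\alpha=\alpha y-(\alpha-1)y'$, which does not depend on $i$. Completing the square gives

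$$\begin{aligned}\alpha s_i^2-(\alpha-1)s_i'^2&\ge\alpha\|y-c_i\|^2-(\alpha-1)\|y'-c_i\|^2\\&=\|y_\alpha-c_i\|^2-x\|y-y'\|^2\\&\ge s_i(y_\alpha)^2-xh^2.\end{aligned}$$

Using $W\ge\omega$, we obtain

$$P_ie^{(\alpha-1)L_i}\le\frac{e^{-\eta u_i}}\omega\,e^{3\eta(\alpha-1)h}\,e^{-\alpha s_i^2+(\alpha-1)s_i'^2}\le\frac{2E}\omega\,e^{-\eta u_i}e^{-s_i(y_\alpha)^2}.$$

Also $P_i'\le\omega^{-1}e^{-\eta u_i'}e^{-s_i'^2}$. By Equation (11), both $L_i^2e^{-\eta u_i}$ and $L_i^2e^{-\eta u_i'}$ are at most $4h^2\kappa$. Applying Equation (12) at $y_\alpha$ and at $y'$ bounds the far contribution by $24h^2\kappa HE/\omega=3\eta^2h^2E$. Consequently,

$$\sum_oP_oe^{(\alpha-1)L_o}\le1+15\eta^2xh^2E\le e^{(1+3\eta+15\eta^2)xh^2}\le e^{(1+4\eta)xh^2}.$$

Selection is therefore $(1+4\eta)h^2$-zCDP for each $\widehat n$. The count costs $\eta h^2$, and composition gives $\rho$.

**Recovery.** Suppose $n\ge n_1$ and $\mu\in\mathcal C_i$. Then $u_i\le h|\widehat n-n|\le h|\widetilde n-n|=|G|/\sqrt{2\eta}$ for a standard normal $G$. Hence $\Pr(u_i>t)\le2e^{-\eta t^2}\le2\kappa$.

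When $u_i\le t$, we have $w_i\ge e^{-|G|}$. Every other cell then has $u_j\ge2Rh\widehat n-t\ge t$, so the other cells have total weight at most $2\kappa H\le\omega$. The failure probability is at most

$$2\kappa+2\omega\,\mathbb Ee^{|G|}\le2\kappa+4\sqrt e\,\omega\le\delta.\qquad\square$$

### A.2 Packing and the threshold

**Lemma 6 (Packing).** *Let $\mu_1,\dots,\mu_m$, with $m\ge2$, belong to distinct cells and have norm at most $1/\sqrt2$. Let $R$ be the radius of their smallest enclosing ball. If a $\rho$-zCDP mechanism succeeds at size $n\ge2$, then $\sqrt\rho\,nR\ge\sqrt{\log m}-4$.*

*Proof.* The center $z$ of the smallest enclosing ball is a convex combination $\sum_i\pi_i\mu_i$ of points on its boundary. Thus $\|z\|^2+R^2=\sum_i\pi_i\|\mu_i\|^2\le1/2$, which implies $\|z\|+R\le1$.

For $j\ge2$, every vector of norm at most $j$ is a sum of $j$ unit vectors. Put $k=\lceil nR\rceil+1$. If $n-k\ge2$, take a base dataset of $n-k$ unit vectors with sum $S_0=(n-k)z/(1-R)$. Then

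$$\|n\mu_i-S_0\|\le nR+\frac{\|z\|}{1-R}(k-nR)\le k.$$

Adding $k$ unit vectors therefore produces a class of size $n$ with mean $\mu_i$. If $n-k<2$, use the empty base and reset $k=n$. In both cases $k\le nR+3$.

Let $P_0$ and $P_i$ be the output laws on the base and on its $i$th extension. Group privacy gives $P_i(i)^\alpha P_0(i)^{1-\alpha}\le e^{\alpha(\alpha-1)\rho k^2}$. Since $P_i(i)\ge1/2$,

$$-\log P_0(i)\le\inf_{\alpha>1}\Big(\alpha\rho k^2+\frac{\alpha\log2}{\alpha-1}\Big)=\big(k\sqrt\rho+\sqrt{\log2}\big)^2.$$

Some $i$ has $P_0(i)\le1/m$. The claim follows from $3\sqrt\rho+\sqrt{\log2}\le4$. $\square$

*Proof of Theorem 2.* For Equation (8), apply Lemma 6 at the maximizing $m$ and use $R_m\ge R_2$.

For Equation (7), the $m$th closest cell to any point is at distance at least $\sqrt{\log m}/\Lambda$. With $\lambda=(1+\eta)\Lambda$, the sum in Equation (3) is at most $\sum_{m\ge1}m^{-1-2\eta}\le1/\eta$. The problem is thus $((1+\eta)\Lambda,1/\eta,R_2)$-spread. Apply Proposition 1 and use $(1+\eta)\sqrt{1+5\eta}\le1+4\eta$. Rounding is absorbed in the last term because $R_2\le1$. The final assertion follows by letting $\eta\to0$ sufficiently slowly. $\square$

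## B TOP-$K$ NEIGHBORHOODS OF AN ARBITRARY BANK

### B.1 Bounding the Gaussian sum

**Lemma 7 (Two half-lines).** *For $A\ge4$ and $s\in\mathbb R$, $\;e^{-As_+^2}+e^{-A(1-s)_+^2}\le1+e^{2-A}$.*

*Proof.* By symmetry, assume $s\le1/2$. If $s\le1/A$, the second term is at most $e^{2-A}$. On $[1/A,1/2]$, the concave function $\log(As^2)+A(1-2s)$ is nonnegative at both endpoints. Hence $e^{-A(1-2s)}\le As^2$ there, and the sum is at most $e^{-As^2}(1+As^2)\le1$. $\square$

**Lemma 8 (Every bank is spread).** *For $M\ge8$, every top-$K$ problem with gap $\gamma$ is $(\lambda,40\log M,\gamma/2)$-spread with $\lambda^2=(\log M+O(1))/\gamma^2$.*

*Proof.* Take $\mu\in\mathcal C_J$ and $\mu'\in\mathcal C_{J'}$ with $J\ne J'$. Choose $i\in J\setminus J'$ and $j\in J'\setminus J$. Then $(a_i-a_j)^\top(\mu-\mu')\ge2\gamma$, so $\|\mu-\mu'\|\ge\gamma$.

Fix $z$. We construct a probability distribution that dominates the terms of Equation (3). Put $\xi=1/\log M$, $A=\log M+2$, and $\gamma'=(1-\xi)\gamma$. Let $q(v)$ be the $(K+1)$st largest of the numbers $a_j^\top v$. This function is 1-Lipschitz.

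Draw $\ell\in\mathbb Z$ with probability $\tanh(\xi/2)e^{-\xi|\ell|}$, and set $\theta=q(z)+\ell\xi\gamma$ and $z_0=z$. For $j=1,\dots,M$, choose one of the halfspaces

$$F_j^-=\{v:a_j^\top v\le\theta\},\qquad F_j^+=\{v:a_j^\top v\ge\theta+\gamma'\}$$

with probability proportional to $\exp(-A\operatorname{dist}(z_{j-1},F_j^\pm)^2/\gamma'^2)$. Let $z_j$ be the projection of $z_{j-1}$ onto the chosen halfspace. Let $J$ collect the indices where $F_j^+$ was chosen, and let $Q$ be the law of $(\ell,J)$. By Lemma 7, each step has normalizing constant at most $1+1/M$.

Now fix a cell $\mathcal C_J$. Let $\mu$ be its closest point to $z$, and put $D=\|z-\mu\|$. Define $\ell(J)=\lceil(q(\mu)-q(z))/(\xi\gamma)\rceil$. Then $\xi|\ell(J)|\le D/\gamma+\xi$, and the corresponding level satisfies $q(\mu)\le\theta\le q(\mu)+\xi\gamma$. Thus $\mu$ lies in every halfspace on the path producing $(\ell(J),J)$. Each projection on this path satisfies

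$$\|z_j-\mu\|^2\le\|z_{j-1}-\mu\|^2-\|z_j-z_{j-1}\|^2.$$

The squared step lengths therefore sum to at most $D^2$. Using $\tanh(\xi/2)\ge\xi/3$ and $D/\gamma\le1+D^2/\gamma^2$, we find

$$Q(\ell(J),J)\ge\frac\xi3\,e^{-\xi-D/\gamma}\,e^{-1}\,e^{-AD^2/\gamma'^2}\ge\frac{e^{-\lambda^2D^2}}{40\log M},\tag{15}$$

where $\lambda^2=(1+A/(1-\xi)^2)/\gamma^2$. Summing over $J$ proves Equation (3). $\square$

### B.2 Class sizes and sampling

*Proof of Theorem 3.* Apply Proposition 1 and Lemma 8 with $\eta=(\log M)^{-1/4}$, for large $M$. Then $t=O((\log M)^{1/4}\log\log M)$, which gives the bound on $N$.

For $N_{\rm G}$, select the $K$ largest values of $a_j^\top Y$. We have $\Pr(a_j^\top Z>v)\le e^{-\rho v^2}$ for $v\ge0$. Union bounds inside and outside the true neighborhood show that this rule succeeds when

$$n\gamma\sqrt\rho>\sqrt{\log(2M/\delta)}+\sqrt{\log(2K/\delta)}.$$

For an orthonormal bank, consider $\mu_J=\gamma\sum_{j\in J}a_j\in\mathcal C_J$, which has norm at most $1/\sqrt2$. The sets $J$ containing a fixed $(K-1)$-set give at least $M/2$ means in a ball of radius $\gamma$. Lemma 6 yields $\sqrt\rho\,N\gamma\ge\sqrt{\log(M/2)}-4$.

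For uniformly random $J$, the posterior given $Y$ is proportional to $\exp(2\rho n\gamma\sum_{j\in J}a_j^\top Y)$. The top-$K$ rule therefore maximizes the average success probability. It is correct precisely when

$$\max_{j\notin J}a_j^\top Z+\max_{j\in J}(-a_j^\top Z)<n\gamma.$$

The maximum of $k$ independent standard normals is $\sqrt{2\log k}+O_P(1)$, uniformly in $k\ge1$. The left side is thus $(\sqrt{\log M}+\sqrt{\log K}+O_P(1))/\sqrt\rho$, which proves the lower bound on $N_{\rm G}$. $\square$

**Exact sampling.** Put $z=S/\widehat n$, and let $J_0$ be its top-$K$ set, breaking ties arbitrarily. Set $w_{J_0}=0$ if its cell is empty. Every other cell is at distance $D\ge\gamma/2$ from $z$. Equations (11) and (15) then give

$$w_J\le\kappa e^{-\lambda^2D^2}\le\omega\,Q(\ell(J),J).$$

Choose among three branches with weights $\omega$, $w_{J_0}$, and $\omega$. The first abstains, and the second returns $J_0$. The third draws $(\ell,J)\sim Q$. If $J\ne J_0$ indexes a cell and $\ell=\ell(J)$, it returns $J$ with probability $w_J/(\omega Q(\ell,J))$. If nothing is returned, the procedure restarts.

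This is rejection sampling from the weights in Equation (5), and each round ends with probability at least $1/2$. A round needs one pass over the bank to draw $(\ell,J)$ and evaluate $Q(\ell,J)$. One projection onto $\mathcal C_J$ then determines $w_J$ and $\ell(J)$, or finds that the set is empty.

## C THE FACTOR OF TWO

### C.1 Nearest-candidate decoding

*Proof of Proposition 4.* Return the candidate closest to $Y/n$. A candidate at distance $D\ge2R_2$ from the true mean beats it with probability at most $e^{-\rho n^2D^2/4}$. Let $\lambda=(1+\eta)\Lambda$, and suppose $\sqrt\rho\,n/2\ge\lambda+v$ with $v\ge0$. By Appendix A.2, the total error probability is at most

$$e^{-4v^2R_2^2}\sum_ie^{-\lambda^2\operatorname{dist}(\mu,\mathcal C_i)^2}\le\frac{e^{-4v^2R_2^2}}{\eta}.$$

Take $v=\sqrt{\log(1/(\eta\delta))}/(2R_2)$ and round $n$ upward. $\square$

### C.2 A bank with constant decoding error

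*Proof of Theorem 5.* Let $A\ge4$ be a large constant. The cube $\{\pm1/\sqrt{2d}\}^d$ has side length $g=\sqrt{2/d}$. Greedy selection gives a subset $\mathcal B_0$ with pairwise Hamming distances at least $e^{-A}d$ and

$$|\mathcal B_0|\ge2^d\exp\big(-(A+1)e^{-A}d\big).\tag{16}$$

Let $\mathcal B=\{(b,0):b\in\mathcal B_0\}$, and let the bank consist of the unit vectors $(b,\pm1/\sqrt2)$ for $b\in\mathcal B_0$. All $b$ have the same norm, so the first property holds.

**Private recovery.** Use the points of $\mathcal B$ as cells, and put $R^2=g^2e^{-A}d/4$. Applying Lemma 7 in each coordinate gives

$$\sum_{b\in\text{cube}}e^{-A\|z-(b,0)\|^2/g^2}\le\exp(de^{2-A})\le e^{30R^2/g^2}.$$

At most one point of $\mathcal B$ is at distance less than $R$ from $z$. The problem is therefore $(\sqrt{A+30}/g,\,2,\,R)$-spread.

Take $n_0=\lceil n_1\rceil$ in Proposition 1, which gives the second property. Here $t$ and $R$ do not depend on $d$. Choosing $\eta$ small and $A$ large in terms of $\zeta$, we have for all large $d$

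$$\rho n_0^2g^2\le(1+5\eta)(A+31)\le\frac{A}{1-\zeta/2}.$$

**Gaussian decoding.** Let $n\le(2-\zeta)n_0$. The sign of each of the first $d$ coordinates of $Y$ is wrong with probability

$$\Phi\big(-ng\sqrt{\rho/2}\big)\ge p:=\Phi\big(-\sqrt{(2-\zeta)A}\big).$$

Since $p=e^{-(1-\zeta/2+o(1))A}$ as $A\to\infty$, we may assume $(A+1)e^{-A}\le p/16$.

First draw $b$ uniformly from the whole cube. Given $Y$, its signs are independent, and the sign of $Y_j$ is the best guess for coordinate $j$. The number of errors of any sign estimator thus stochastically dominates $\operatorname{Binomial}(d,p)$. By the Chernoff bound, it is at most $pd/2$ with probability at most $e^{-pd/8}$.

Conditioning on $b\in\mathcal B_0$ and using Equation (16) raises this probability to at most $e^{-pd/16}$. The same bound therefore holds for some fixed $b\in\mathcal B_0$. Apply it to the signs of $\widehat\mu$. Each wrong sign contributes at least $1/(2d)$ to $\|\widehat\mu-\mu\|^2$, so the third property holds with $c=p/16$. $\square$

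**Predictions.** Add a second class with known mean $e_{d+1}/\sqrt2$. For $j\le d$, the clean nearest-prototype rule assigns the query $e_j$ to the first class exactly when $b_j>0$. A classifier's predictions on these queries form a sign estimator. If the classifier is built from the Gaussian release, then for some $b$ it errs on more than a fraction $p/2$ of them with probability at least $1-e^{-pd/16}$. Whenever QTR returns the exact mean, all clean decisions are preserved.
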